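# Online Decision-Focused Learning on Every Decision Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online decision-focused learning has been analyzed on polytopes, where regret of order $T^{3/4}$ was obtained and general convex decision sets were left open. We determine the minimax regret for every compact convex decision set and every compact set of costs. For models with $m$ parameters it is $T\Phi(m/T)$, up to a logarithmic factor and an additive $m$. Here $\Phi$ is the value of a weak binary signal about the cost. The upper bound allows non-convex, arbitrarily misspecified models and adversarial costs, and uses two oracle calls per round. The lower bound already holds for well-specified affine models and i.i.d. data. The rate ranges from $\sqrt{mT}$ on polytopes to $m\ln T$ on strongly convex sets with positive costs, whereas playing the model's own decisions can cost $\sqrt{mT}$ on every non-trivial set. For i.i.d. data, it suffices to run a batch solver on two halves of the sample and merge the two decisions. We also determine the minimax dynamic regret on every set.

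## 1 Introduction

In a predict-then-optimize pipeline, a model forecasts a cost vector and a solver turns the forecast into a decision. Decision-focused learning (DFL) scores the model by the cost of that decision (Elmachtoub and Grigas, 2022). It matters most under misspecification, when the most accurate model need not make the best decisions.

Capitaine et al. (2025) introduced the online version of this problem. For a polytope, under a margin condition and with an offline oracle, they state static and dynamic regret bounds with exponent $3/4$ in the horizon. They ask whether faster rates are possible without a prohibitive dependence on the dimension, how to treat general convex sets, and whether i.i.d. data allow better algorithms.

We answer the three questions with one construction: train two models independently and merge their decisions. Their disagreement measures the instability of training. It also measures how much one can gain by moving from the midpoint of the two decisions toward the boundary of the set. Setting the gain against the instability gives the optimal rate on every set.

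**Contributions.**

(i) We characterize the minimax static regret of each pair of decision set and cost set, and attain it with two oracle calls per round (Theorems 1 and 5). The rate does not otherwise depend on the decision dimension or on the number of faces.

(ii) For i.i.d. data, two runs of any training procedure can be merged so that the expected test cost exceeds the expected training cost by at most the minimax rate, up to a logarithm (Theorem 2). The procedure needs no optimization guarantee.

(iii) We give matching bounds on dynamic regret, in terms of switches and of path length (Theorems 3 and 5).

(iv) We show how a rough cost forecast, learned online, improves the rate on both curved sets and polytopes (Theorem 4).

**Additional related work.** For misspecified batch DFL, El Balghiti et al. (2019) prove $n^{-1/2}$ generalization bounds. Huang and Gupta (2024) give surrogates with rates $n^{-1/2}$ on polytopes and $n^{-1/4}$ on general sets. Faster rates have relied on a well-specified model (Hu et al., 2022) or on surrogate calibration (Wan and Liu, 2026). Block et al. (2023) and Balcan et al. (2019) treat discontinuous online losses, at rates no better than $\sqrt T$.

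The closest results concern expert advice. Vovk (1998) and Haussler et al. (1998) identify the losses with constant regret, and van Erven et al. (2015) connect such conditions to variance inequalities. Audibert (2009) gives a general upper bound and a general hypercube lower bound, and matches them for particular losses such as $L_q$ regression. We know of no earlier proof that such bounds match for every loss.

Curvature yields fast rates in non-contextual online linear optimization (Huang et al., 2017; Dekel et al., 2017), and the move toward the boundary comes from the latter paper. Our $\Phi$ is a two-point modulus in the manner of Donoho and Liu (1991). De Lara and Gossner (2020) relate the value of information to curvature. Other borrowed tools are credited where they appear.

**Outline.** Section 2 defines the problem and $\Phi$. Section 3 gives the algorithms and Section 4 the lower bounds. Proofs are in the appendices.

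**Notation.** $\|\cdot\|$ is the Euclidean norm. For a distribution $p$ on a finite set, $p(\ell)$ and $\mathrm{Var}_p(\ell)$ are the mean and variance of $\ell$. The symbol $\tilde O$ hides powers of $\beta^{-1}\ln(C_0T)$, with $\beta,C_0$ as in Assumption 1. We take $T\ge2$ and assume all maps measurable.

## 2 Framework

**Sequential decision-making.** Let $\mathcal W\subset\mathbb R^d$ be compact and convex, and let $\mathcal C\subset\mathbb R^d$ be a known compact set of possible costs. Write $|v|_{\mathcal C}=\max_{c\in\mathcal C}|\langle c,v\rangle|$, and scale the costs so that $|a-b|_{\mathcal C}\le1$ for all $a,b\in\mathcal W$. Let
$$V(z)=\min_{w\in\mathcal W}\langle z,w\rangle,$$
and let $w^\star(z)$ be an extreme point attaining the minimum. In round $t$:

1. Nature chooses a law for $(X_t,c_t)\in\mathcal X\times\mathcal C$, knowing the history $\mathcal H_{t-1}$.
2. The learner sees $X_t$ and plays $w_t\in\mathcal W$, possibly using fresh randomness.
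3. The learner sees $c_t$ and pays $\langle c_t,w_t\rangle$.

**Regret.** A model is a map $g:\Theta\times\mathcal X\to\mathbb R^d$ with $\Theta\subset[-1,1]^m$. Put $w_t^\star(\theta)=w^\star(g(\theta,X_t))$ and $f_t(\theta)=\langle c_t,w^\star_t(\theta)\rangle$. A comparator is a sequence $u_t\in\Theta$ that is predictable, meaning that $u_t$ is determined by $\mathcal H_{t-1}$. The regret is
$$\mathfrak R_T(u)=\mathbb E\sum_{t=1}^T\big(\langle c_t,w_t\rangle-f_t(u_t)\big).$$

The static regret $\mathfrak R^s_T$ is the supremum over constant comparators. Taking $u_t$ to minimize $\mathbb E[f_t\mid\mathcal H_{t-1}]$ gives the expected dynamic regret of Capitaine et al. Their learner must play $w_t^\star(\theta_t)$ for some $\theta_t$. Ours may play any feasible decision, and Theorem 5(iii) shows that this freedom is necessary.

A general convex set has no gap between vertices, so we restate their margin condition. Let $o_t(\theta,h)$ be the $|\cdot|_{\mathcal C}$-diameter of $\{w_t^\star(\theta'):\theta'\in\Theta,\ \|\theta'-\theta\|_\infty\le h\}$.

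**Assumption 1.** There are $C_0\ge1$ and $\beta\in(0,1]$ such that, almost surely, for all $t$, $\theta$ and $h>0$,
$$\mathbb E[o_t(\theta,h)\mid\mathcal H_{t-1}]\le C_0h^\beta .$$

Appendix A shows that this follows from the assumptions of Capitaine et al. For Lipschitz models, it also holds on every convex set when predictions contain Gaussian noise. It imposes no relation between the model and the costs.

**The value of information.** A *signal* consists of a finitely supported law $Q$ on $\mathcal C$ and a function $\lambda:\mathcal C\to[-1,1]$ with $\mathbb E_Q\lambda=0$. It represents a fair coin that says whether the cost has law $Q_+=(1+\lambda)Q$ or $Q_-=(1-\lambda)Q$. Let $\bar c,\bar c_+,\bar c_-$ be the means of $Q,Q_+,Q_-$. The information and the value of the signal are
$$I=\mathbb E_Q\lambda^2,\qquad J=V(\bar c)-\tfrac12\big(V(\bar c_+)+V(\bar c_-)\big).$$

**Definition 1.** For $x>0$, let
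$$\Phi(x)=\sup_{\text{signals}}J\cdot\min\{1,x/I\},\qquad \bar\Phi(x)=\Phi(x)+x.$$

The function $\Phi$ is nondecreasing and $\Phi(x)/x$ is nonincreasing. Thus $\bar\Phi(sx)\le s\bar\Phi(x)$ for $s\ge1$. We call $(\mathcal W,\mathcal C)$ *non-trivial* if $\Phi(1)>0$, that is, if $V$ is not affine on $\operatorname{conv}\mathcal C$. In that case $\Phi(x)\ge x\Phi(1)$ on $(0,1]$, so $\Phi$ and $\bar\Phi$ have the same order there.

We say that $\mathcal W$ is *$q$-uniformly convex* if, for some norm and some $\mu>0$, it contains the ball of radius $\mu\|a-b\|^q$ around the midpoint of any $a,b\in\mathcal W$. Strong convexity is the case $q=2$.

**Proposition 1.** *Always $\Phi(x)\le\sqrt x/2$. For $x\le1$, with constants depending on $(\mathcal W,\mathcal C)$:*

*(i) If $\mathcal W$ is a polytope and the problem is non-trivial, then $\Phi(x)\asymp\sqrt x$.*

*(ii) If $\mathcal W$ is $q$-uniformly convex with $q\ge2$ and $0\notin\operatorname{conv}\mathcal C$, then $\Phi(x)=O(x^{q/(2q-2)})$. This order is attained on an $\ell_q$ ball.*

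*(iii) Consider the objective $\langle c,w\rangle+R(w)$ on any compact convex domain, with $R$ continuous and strongly convex. Write it as a linear problem on the truncated epigraph of $R$, with costs $(c,1)$. Then $\Phi(x)=O(x)$.*

Case (iii) includes mean-variance portfolios with a known positive definite covariance.

## 3 Online algorithms for general decision sets

**On merging two decisions.** Averaging two decisions gains nothing when the objective is linear. We therefore define
$$M_\eta(a,b)\in\operatorname*{argmin}_{w\in\mathcal W}\ \max_{c\in\mathcal C}\Big\{\Big\langle c,w-\frac{a+b}2\Big\rangle+\eta\langle c,a-b\rangle^2\Big\}.$$
This is a convex problem in $w$ that does not involve the model. The next lemma is the reason our upper and lower bounds match.

**Lemma 1.** *Let $x>0$ and $\eta=\eta(x):=x/(32\bar\Phi(x))$. For all $a,b\in\mathcal W$ and $c\in\mathcal C$,*
$$\langle c,M_\eta(a,b)\rangle\le\Big\langle c,\frac{a+b}2\Big\rangle-\eta\langle c,a-b\rangle^2+\Phi(x).\tag{1}$$

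**On discretization and the oracle.** Let $r=(C_0T)^{-1/\beta}/20$. Let $\mathcal N$ be a maximal $r$-separated subset of $\Theta$ for $\|\cdot\|_\infty$, so that $N=|\mathcal N|\le(1+2/r)^m$. By Assumption 1, rounding a comparator to $\mathcal N$ changes its expected total cost by at most $1$. Set
$$k=2\lceil32\ln(N^2T)\rceil=O\big(m\beta^{-1}\ln(C_0T)\big).$$

Draw independent Gaussian vectors $\omega_1,\dots,\omega_{k/2}$ with mean zero and covariance $4r^{-2}\mathrm{Id}$. They define unit-norm Fourier features (Rahimi and Recht, 2007),
$$\phi(\theta)=\sqrt{2/k}\,\big(\cos\langle\omega_l,\theta\rangle,\ \sin\langle\omega_l,\theta\rangle\big)_{l\le k/2}.$$
The oracle $\mathbf O_\xi$ returns a point of $\mathcal N$ that minimizes its input up to an additive $\xi$.

### 3.1 Decision-Focused Follow Two Perturbed Leaders

> **Algorithm 1** (`DF-F2PL`). Input: $\eta$. For $t=1,\dots,T$:
>
> 1. Draw independent $\sigma^1,\sigma^2\in\mathbb R^k$ with density proportional to $e^{-\eta\|\sigma\|/10}$.
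> 2. Compute $\theta^i_t=\mathbf O_\xi\big(\sum_{s<t}f_s-\langle\sigma^i,\phi\rangle\big)$ for $i=1,2$.
> 3. Observe $X_t$ and play $M_\eta\big(w_t^\star(\theta_t^1),w_t^\star(\theta_t^2)\big)$.
> 4. Observe $c_t$.

**Theorem 1.** *Under Assumption 1, `DF-F2PL` with $\eta=\eta(k/T)$ satisfies*
$$\mathfrak R_T^s\le321\,T\bar\Phi(k/T)+\xi T+2=\tilde O\big(T\Phi(m/T)+m\big)+\xi T.$$

With Proposition 1, and omitting the oracle error, this gives:

| Decision problem | Static regret |
|---|---|
| Any set | $\tilde O(\sqrt{mT})$ |
| $q$-uniformly convex set, $0\notin\operatorname{conv}\mathcal C$ | $\tilde O\big(m^{q/(2q-2)}T^{(q-2)/(2q-2)}\big)$ |
| Strongly convex set with $0\notin\operatorname{conv}\mathcal C$, or strongly convex objective | $O\big(m\beta^{-1}\ln(C_0T)\big)$ |

The losses $f_t$ may be non-convex and discontinuous in every row. Our perturbation is linear in $\phi(\theta)$, whereas that of Capitaine et al. is linear in $\theta$. The oracle therefore faces a more oscillatory objective.

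Perturbing through features is due to Dudík et al. (2020), and the noise law comes from Chaudhuri et al. (2011). Abernethy et al. (2019) and Wang et al. (2022) use related translation arguments for small-loss bounds. Merging requires a bound in terms of the *variance* of the leader's loss, which we prove in Lemma 2.

**Remark 1.** The proof applies to any $N$ experts with advice in $\mathcal W$. Assumption 1 is then unnecessary, and suitable features exist with $k=O(\ln N)$. By Theorem 5, the minimax regret lies between universal multiples of $T\Phi(\ln N/T)$ and $T\Phi(\ln N/T)+\ln N$. This covers randomized prediction with any $[0,1]$-valued loss on finitely many outcomes: take $\mathcal W$ to be the closed convex hull of the loss vectors and $\mathcal C$ the standard basis.

### 3.2 Training twice on i.i.d. data

For i.i.d. data, sample splitting can replace the perturbation.

**Theorem 2.** *Let the data be i.i.d., and let $\mathsf A$ be any possibly randomized map from $n$ observations to $\mathcal N$. Run it independently on two disjoint samples to obtain $\theta^1,\theta^2$. Let $\hat F$ be the average decision cost of $\theta^1$ on its own training sample. With $\eta=\eta(k/n)$ and a fresh observation $(X,c)$,*
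$$\mathbb E\Big\langle c,\ M_\eta\big(w^\star(g(\theta^1,X)),\,w^\star(g(\theta^2,X))\big)\Big\rangle\le\mathbb E\hat F+33\,\bar\Phi(k/n).$$

*Suppose also that Assumption 1 holds and that $\mathsf A$ minimizes the average training cost over $\mathcal N$ up to $\xi$. Retraining whenever the sample doubles uses at most $2\log_2T$ calls in total and gives*
$$\mathfrak R^s_T\le66\,T\bar\Phi(k/T)\log_2T+\xi T+3.$$

The first statement applies, for example, to gradient descent on a regularized objective, wherever it stops. On curved problems the merged decision then matches the expected training cost within $\tilde O(m/n)$.

For bounded square loss, plain averaging satisfies (1) with a constant $\eta$ and no additive term. The same proof then shows that the mean of two empirical risk minimizers attains the aggregation rate $\ln N/n$ in expectation. Related procedures are the star algorithm (Audibert, 2007), which needs a second, different optimization, and majority-of-three for realizable classification (Aden-Ali et al., 2024).

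### 3.3 Dynamic regret

**Theorem 3.** *Let Assumption 1 hold.*

*(i) Given $S$, an algorithm with $O(\ln T)$ oracle calls per round satisfies*
$$\mathfrak R_T(u)=\tilde O\big(T\bar\Phi(mS/T)\big)+\xi T$$
*for every comparator with at most $S$ constant segments.*

*(ii) One algorithm satisfies, for every $P$ and every comparator with $\sum_t\|u_{t+1}-u_t\|_\infty\le P$ almost surely,*
$$\mathfrak R_T(u)=\tilde O\Big(T\bar\Phi(m/T)+(C_0T)^{\frac1{1+\beta}}(mP)^{\frac\beta{1+\beta}}\Big).$$
*If $\Phi(x)=O(x)$, the algorithm in (i), tuned to $P$, attains this bound up to $\xi T$.*

For a given margin, the geometry changes the rate of the static term only. For $\beta=1$ the path term has order $\sqrt{TP}$. The bound $T^{3/4}(1+P_T)^{1/4}$ of Capitaine et al. is not directly comparable: it has no factor $m$, and its $P_T$ is the path length of the oracle's single-round solutions. The general algorithm in (ii) is not computationally efficient.

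### 3.4 Merging with a learned forecast

If $0$ is interior to $\operatorname{conv}\mathcal C$, curvature alone does not say in which direction to move. A rough forecast can supply the direction, and a third oracle call learns one.

**Theorem 4.** *Under Assumption 1, three oracle calls per round suffice for the following bounds, when their parameters are known.*

*(i) Let $\mathcal W$ be strongly convex for the Euclidean norm with constant $\mu$, and let $\|c_t\|\le1$. Suppose the predictions $z$ of some fixed $\theta^\circ\in\mathcal N$ satisfy $\langle c_t,z\rangle\ge\alpha\|z\|>0$ in every round. Then*
$$\mathfrak R^s_T=O\big(k+k/(\alpha\mu)+\xi T\big).$$

*(ii) Let $\mathcal W$ be a polytope, and let $\operatorname{gap}(z)$ be the difference between the two smallest vertex values of $\langle z,\cdot\rangle$. Assume the margin condition of Capitaine et al.,*
$$\mathbb P\big(\operatorname{gap}(g(\theta,X_t))<s\mid\mathcal H_{t-1}\big)\le C_1s^\beta\qquad(\theta\in\Theta,\ s\le1).\tag{2}$$
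*Let $\delta\in(0,1]$. Suppose the predictions $z$ of some fixed $\theta^\circ\in\mathcal N$ satisfy $|\langle c_t-z,a-b\rangle|\le\delta$ for all $a,b\in\mathcal W$ in every round. Then*
$$\mathfrak R^s_T=O\big(k+\delta^{1+\beta/2}\sqrt{C_1kT}+\xi T\big).$$

In both parts $\theta^\circ$ is unknown and need not be the model that makes the best decisions.

## 4 Lower bounds

**Theorem 5.** *Fix $\mathcal W,\mathcal C,m,T,\beta$ and $C_0$. In each case below there is an affine model such that every algorithm suffers the stated regret in some environment satisfying Assumption 1.*

*(i) For every integer $S\ge1$, the regret against a comparator with at most $S$ segments is at least $T\Phi(mS/T)/17$. The data are i.i.d. on each segment, and $\mathbb E[c_t\mid X_t]=g(u_t,X_t)$.*

*(ii) For every $P>0$, the regret against a comparator of path length at most $P$ is at least*
$$\frac{\Phi(1)}{32}\min\Big\{T,\ (C_0T)^{\frac1{1+\beta}}(mP)^{\frac\beta{1+\beta}}\Big\}.$$

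*(iii) Suppose the problem is non-trivial, $T\ge m$, and the algorithm always plays in $\operatorname{conv}\{w_t^\star(\theta):\theta\in\Theta\}$. Then its static regret is $\Omega(\sqrt{mT})$, with a constant depending on $(\mathcal W,\mathcal C)$.*

Part (i) with $S=1$ matches Theorem 1. On every decision set, misspecification, non-convexity and adversarial costs together raise the minimax regret by at most a logarithmic factor and an additive $\tilde O(m)$. Parts (i) and (ii) match Theorem 3. Part (iii) shows that no choice of regularizer or oracle gives fast rates while the learner is restricted to the model's decisions or their averages.

## 5 Conclusion

One function of the decision set and the cost set determines the minimax static regret of online DFL. Together with the margin, it determines the dynamic regret. Two independently trained models suffice to reach the static rate.

Two computational questions remain open here. We have not shown that perturbations linear in $\theta$ can give the fast adversarial rates. Our optimal path-length bound is shown to be oracle-efficient only when $\Phi(x)=O(x)$.

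## References

- Abernethy, Jung, Lee, McMillan, Tewari (2019). Online learning via the differential privacy lens. *NeurIPS*.
- Aden-Ali, Høgsgaard, Larsen, Zhivotovskiy (2024). Majority-of-three: the simplest optimal learner? *COLT*.
- Audibert (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.
- Audibert (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.*
- Balcan, Dick, Sharma (2019). Learning piecewise Lipschitz functions in changing environments. arXiv:1907.09137.
- Block, Rakhlin, Simchowitz (2023). Oracle-efficient smoothed online learning for piecewise continuous decision making. arXiv:2302.05430.
- Capitaine, Haddouche, Moulines, Jordan, Boursier, Durmus (2025). Online decision-focused learning. arXiv:2505.13564.
- Cesa-Bianchi, Gaillard, Gentile, Gerchinovitz (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.
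- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games*.
- Chaudhuri, Monteleoni, Sarwate (2011). Differentially private empirical risk minimization. *JMLR*.
- Daniely, Gonen, Shalev-Shwartz (2015). Strongly adaptive online learning. *ICML*.
- De Lara, Gossner (2020). Payoffs-beliefs duality and the value of information. *SIAM J. Optim.*
- Dekel, Flajolet, Haghtalab, Jaillet (2017). Online learning with a hint. *NeurIPS*.
- Donoho, Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Dudík, Haghtalab, Luo, Schapire, Syrgkanis, Vaughan (2020). Oracle-efficient online learning and auction design. *J. ACM*.
- El Balghiti, Elmachtoub, Grigas, Tewari (2019). Generalization bounds in the predict-then-optimize framework. arXiv:1905.11488.
- Elmachtoub, Grigas (2022). Smart "predict, then optimize". *Management Sci.*
- Haussler, Kivinen, Warmuth (1998). Sequential prediction of individual sequences under general loss functions. *IEEE Trans. Inf. Theory*.
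- Herbster, Warmuth (1998). Tracking the best expert. *Mach. Learn.*
- Hu, Kallus, Mao (2022). Fast rates for contextual linear optimization. *Management Sci.*
- Huang, Gupta (2024). Decision-focused learning with directional gradients. arXiv:2402.03256.
- Huang, Lattimore, György, Szepesvári (2017). Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. *JMLR*.
- Rahimi, Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- van Erven, Grünwald, Mehta, Reid, Williamson (2015). Fast rates in statistical and online learning. *JMLR*.
- Vovk (1998). A game of prediction with expert advice. *JCSS*.
- Wan, Liu (2026). A solver-free training method for predict-then-optimize. arXiv:2606.19587.
- Wang, Hu, Muthukumar, Abernethy (2022). Adaptive oracle-efficient online learning. *NeurIPS*.

## A Three settings where Assumption 1 is satisfied

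Suppose $\|g(\theta,X)-g(\theta',X)\|\le G\|\theta-\theta'\|_\infty$.

**Polytopes with a margin.** The optimal vertex is constant on the parameter ball of radius $h$ whenever the gap exceeds $Gh\operatorname{diam}\mathcal W$. Since $o_t\le1$, condition (2) implies Assumption 1 with the same $\beta$.

For the other two settings, let $a$ and $a'$ be optimal for $z$ and $z'$, where $\|z-z'\|\le s$. Then
$$\langle z,a'-a\rangle\le\langle z-z',a'-a\rangle\le s\|a'-a\|.\tag{3}$$

**Strongly convex sets.** Comparing $a$ with the ball around the midpoint gives $\mu\|z\|\|a-a'\|^2\le\frac12\langle z,a'-a\rangle$. By (3), $\|a-a'\|\le s/(2\mu\|z\|)$. If predictions are bounded away from zero, Assumption 1 holds with $\beta=1$, even for adversarial covariates.

**Any set, with Gaussian noise.** Let $\zeta$ be a standard Gaussian vector. We have
$$V(z+s\zeta)\le\langle z+s\zeta,a\rangle-\big(\langle z+s\zeta,a-a'\rangle\big)_+ .$$
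By (3) and $\mathbb E(\zeta_1-1)_+>1/13$, this yields
$$s\|a-a'\|\le13\big(V(z)-\mathbb EV(z+s\zeta)\big).$$

Suppose that, given the history, $z=g(\theta,X_t)$ equals $z_0+\tau\zeta'$, with $\zeta'$ standard Gaussian and independent of $z_0$. Let $\mathfrak w=-\mathbb EV(\zeta)$ be the Gaussian width of $\mathcal W$. Superadditivity and homogeneity of $V$ give
$$\mathbb EV(z_0+\tau\zeta)-\mathbb EV\big(z_0+\sqrt{\tau^2+s^2}\,\zeta\big)\le\big(\sqrt{\tau^2+s^2}-\tau\big)\mathfrak w\le\frac{s^2\mathfrak w}{2\tau}.$$
The set of minimizers for predictions within $s$ of $z$ thus has expected Euclidean diameter at most $13s\mathfrak w/\tau$. Taking $s=Gh$ gives Assumption 1 with $\beta=1$.

## B Proofs

### B.1 Proofs of preliminary lemmas

For a law $Q$ with mean $\bar c$ and for $a,b\in\mathcal W$, put
$$e=\Big\langle\bar c,\frac{a+b}2\Big\rangle-V(\bar c)\ge0,\qquad v=\mathrm{Var}_Q\langle c,a-b\rangle\le1.$$
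Since $V(\bar c_+)\le\langle\bar c_+,a\rangle$ and $V(\bar c_-)\le\langle\bar c_-,b\rangle$, every signal satisfies
$$J\ge-\tfrac12\mathbb E_Q\big[\lambda\langle c,a-b\rangle\big]-e.\tag{4}$$
Equality holds for $a=w^\star(\bar c_+)$ and $b=w^\star(\bar c_-)$.

For $0<\kappa\le1/2$, the choice $\lambda(c)=-\kappa\langle c-\bar c,a-b\rangle$ defines a signal with
$$I=\kappa^2v,\qquad J\ge\kappa v/2-e.\tag{5}$$

**Proof of Lemma 1.** The expression $\mathbb E_Q[\langle c,w-\frac{a+b}2\rangle+\eta\langle c,a-b\rangle^2]$ is affine in $w$ and in $Q$, and $\mathcal W$ is compact and convex. By the minimax theorem, it suffices to show that every finitely supported $Q$ satisfies
$$\eta\,\mathbb E_Q\langle c,a-b\rangle^2\le e+\Phi(x).$$

Definition 1 gives $J\le\Phi(x)(1+I/x)$ for every signal. Apply this to (5) with $\kappa=8\eta=x/(4\bar\Phi(x))\le1/4$:
$$\kappa v/2-e\le\Phi(x)+\kappa^2v\,\Phi(x)/x\le\Phi(x)+\kappa v/4.$$
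Hence $\eta v\le(e+\Phi(x))/2$.

Next, $\langle\bar c,a\rangle-V(\bar c)$ and $\langle\bar c,b\rangle-V(\bar c)$ are nonnegative and sum to $2e$. So $\langle\bar c,a-b\rangle^2\le|\langle\bar c,a-b\rangle|\le2e$. As $\eta\le1/32$, the squared mean contributes at most $e/16$. Adding the two bounds proves the claim. ∎

**Lemma 2.** *Let $(\phi(\theta))_{\theta\in\mathcal N}$ be unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/2$. Let $\sigma$ have density proportional to $e^{-\gamma\|\sigma\|}$, with $\gamma\le1/4$. Let $\ell_1,\dots,\ell_n$ be functions on $\mathcal N$, each with range in an interval of length $1$. Let $p_t$ be the law of the minimizer $\hat\theta_t$ of $L_t=\sum_{s<t}\ell_s-\langle\sigma,\phi\rangle$. Then, for all $u\in\mathcal N$,*
$$\sum_t\big(p_t(\ell_t)-\ell_t(u)\big)\le\frac k\gamma+20\gamma\sum_t\mathrm{Var}_{p_t}(\ell_t).$$
*Moreover, $\hat\theta_t$ is the only $\xi$-approximate minimizer of $L_t$, except with probability at most $2\gamma\xi$.*

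*Proof.* The features are distinct, so ties have probability zero. Fix $t$ and define the lead of $\theta$ as
$$\Gamma_\theta=\min_{\theta'\ne\theta}L_t(\theta')-L_t(\theta).$$
For $s\ge0$, translating $\sigma$ by $2s\phi(\theta)$ lowers $L_t(\theta)$ by $2s$ and every other value by at most $s$. It therefore raises $\Gamma_\theta$ by at least $s$. It changes the density by a factor of at most $e^{2\gamma s}$. Thus
$$\mathbb P(\Gamma_\theta>s)\ge e^{-2\gamma s}\,\mathbb P(\hat\theta_t=\theta),\qquad\mathbb P(\Gamma_\theta\ge-s)\le e^{2\gamma s}\,\mathbb P(\hat\theta_t=\theta).$$
Summing the first inequality over $\theta$ with $s=\xi$ proves the last claim. Subtracting it from the second gives, for $s\le2$,
$$\mathbb P(|\Gamma_\theta|\le s)\le2\sinh(2\gamma s)\,\mathbb P(\hat\theta_t=\theta)\le5\gamma s\,\mathbb P(\hat\theta_t=\theta).\tag{6}$$

Use the same $\sigma$ for all $t$. Put $y(\theta)=|\ell_t(\theta)-p_t(\ell_t)|\le1$ and $\Delta_t=\ell_t(\hat\theta_t)-\ell_t(\hat\theta_{t+1})$. If the two leaders differ, their optimality gives
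$$0\le L_t(\hat\theta_{t+1})-L_t(\hat\theta_t)\le\Delta_t.$$
Both then satisfy $|\Gamma_\theta|\le\Delta_t$, and the one with the larger $y$ satisfies $\Delta_t\le2y(\theta)$. In all cases,
$$\Delta_t\le\sum_\theta2y(\theta)\,\mathbf 1\{|\Gamma_\theta|\le2y(\theta)\}.$$
By (6), $\mathbb E\Delta_t\le20\gamma\,\mathrm{Var}_{p_t}(\ell_t)$.

Finally, the be-the-leader inequality (Cesa-Bianchi and Lugosi, 2006, Lemma 3.1) gives
$$\sum_t\big(\ell_t(\hat\theta_{t+1})-\ell_t(u)\big)\le\langle\sigma,\phi(\hat\theta_1)-\phi(u)\rangle.$$
Since $\mathbb E\sigma=0$, the right side has expectation at most $\mathbb E\|\sigma\|=k/\gamma$. ∎

**Exponential weights.** Consider weights $p_t$ with prior $\nu$ and rate $\eta$, and losses $\ell_t$ whose ranges have lengths $b_t\le1$. For every expert $i$, the standard bounds are
$$\sum_t\big(p_t(\ell_t)-\ell_t(i)\big)\le\frac{\ln(1/\nu(i))}\eta+\frac\eta8\sum_tb_t^2\qquad(\eta>0),\tag{7}$$
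$$\sum_t\big(p_t(\ell_t)-\ell_t(i)\big)\le\frac{\ln(1/\nu(i))}\eta+\eta\sum_t\mathrm{Var}_{p_t}(\ell_t)\qquad(\eta\le1).\tag{8}$$
They follow by telescoping the log-partition function, using Hoeffding's lemma for (7) and $e^y\le1+y+y^2$ on $[-1,1]$ for (8).

By *merged weights* we mean drawing two experts independently from $p_t$ and applying $M_\eta$ to their decisions, with $\eta=\eta(x)$. The expected squared difference of their losses is $2\mathrm{Var}_{p_t}(\ell_t)$. By (1) and (8), with each round's cost averaged over that round's two draws, the regret to every expert $i$ is at most
$$\ln(1/\nu(i))/\eta+T\Phi(x).\tag{9}$$

For sequences of length $T$ over an alphabet of size $A$, we use the fixed-share prior (Herbster and Warmuth, 1998). It starts uniformly and redraws uniformly with probability $1/T$ at each step. A sequence with $s$ segments has $\ln(1/\nu)\le s(1+\ln(AT))$. This is at most $sk$ when $A\le\max\{N,T\}$.

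### B.2 Proof of Proposition 1

The equality case of (4) and Cauchy–Schwarz give
$$J\le\tfrac12\sqrt I\,|a-b|_{\mathcal C}-e.\tag{10}$$
Hence $J\le\sqrt I/2$, and $\Phi(x)\le\sqrt x/2$.

(i) Take a signal with $J>0$. On the segment from $\bar c_-$ to $\bar c_+$, the function $V$ is piecewise affine and not affine, so it has an interior kink. At the kink, two vertices $a,b$ with different slopes are optimal. The corresponding mixture of $Q_-$ and $Q_+$ has $e=0$ and $v>0$. Then (5) with $\kappa=\sqrt x/2$ gives $\Phi(x)\ge v\sqrt x/4$.

(ii) The ball around the midpoint and the condition $0\notin\operatorname{conv}\mathcal C$ give $e\ge\mu'|a-b|_{\mathcal C}^q$ for some $\mu'>0$. The right side of (10) is then positive only if $|a-b|_{\mathcal C}\le(\sqrt I/\mu')^{1/(q-1)}$. So $J=O(I^{q/(2q-2)})$. The exponent is at most $1$, so the same bound holds for $\Phi$.

For tightness, take the unit $\ell_q$ ball in $\mathbb R^2$ and $\mathcal C=\{(1,\pm1)/4\}$, with $Q$ uniform and $\lambda=\pm\sqrt x$. With $q'=q/(q-1)$, we get $I=x$ and $4J=(1+x^{q'/2})^{1/q'}-1\asymp x^{q'/2}$.

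(iii) Strong convexity of $R$ makes the optimal value a function of $c$ with Lipschitz gradient. Hence $J=O(\|\mathbb E_Q\lambda c\|^2)=O(I)$. ∎

### B.3 Proof of Theorem 1

For distinct $\theta,\theta'\in\mathcal N$, the inner product $\langle\phi(\theta),\phi(\theta')\rangle$ is an average of $k/2$ independent cosines, each with mean at most $e^{-2}<1/4$. By Hoeffding's inequality it exceeds $1/2$ with probability at most $e^{-k/64}$. The features therefore satisfy the hypothesis of Lemma 2 except with probability $1/T$. This event contributes at most $1$ to the regret.

Let $p_t$ be the law of the exact leader, with $\gamma=\eta/10$. Condition on the past and on $(X_t,c_t)$. The two perturbations are fresh, so both oracle answers are exact except with probability $4\gamma\xi\le\xi$. By (1), with $x=k/T$, the conditional expected cost is at most
$$p_t(f_t)-2\eta\,\mathrm{Var}_{p_t}(f_t)+\Phi(x)+\xi.\tag{11}$$

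Lemma 2 holds for every realized sequence of losses. Since $20\gamma=2\eta$, the variance terms cancel. The regret to any point of $\mathcal N$ is thus at most $10k/\eta+T\Phi(x)+\xi T$, and $10k/\eta=320\,T\bar\Phi(x)$. Rounding the comparator adds at most $1$. ∎

### B.4 Proof of Theorem 2

Let $f(\theta)$ be the cost on a fresh observation, $F(\theta)$ its mean, and $F_n(\theta)$ the average cost on the first sample. Put $v(\theta,\theta')=\mathbb E(f(\theta)-f(\theta'))^2$.

For fixed $\theta,\theta'$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\mathbb E\exp\Big(\eta n\big[(F-F_n)(\theta)-(F-F_n)(\theta')-\eta\,v(\theta,\theta')\big]\Big)\le1.$$
Summing over $\theta\in\mathcal N$ and applying Jensen's inequality bounds the expected maximum of the bracket over $\theta$ by $\ln N/(\eta n)$.

Condition on $\theta^2$ and take $\theta'=\theta^2$. It is independent of the first sample, so $\mathbb E(F-F_n)(\theta^2)=0$. Therefore
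$$\mathbb EF(\theta^1)-\eta\,\mathbb Ev(\theta^1,\theta^2)\le\mathbb E\hat F+\frac k{\eta n}=\mathbb E\hat F+32\,\bar\Phi(k/n).$$
Since $\theta^1$ and $\theta^2$ have the same law, (1) bounds the expected merged cost by the left side plus $\Phi(k/n)$. This proves the first statement.

Under the additional hypotheses, $\mathbb E\hat F\le\inf_\Theta F+\xi+1/T$. For $n=1,2,4,\dots$, use the first $2n$ observations during rounds $2n+1,\dots,4n$. There are at most $\log_2T$ such epochs, and $n\bar\Phi(k/n)\le T\bar\Phi(k/T)$. Summing over epochs and adding $2$ for the first two rounds proves the second statement. ∎

### B.5 Proof of Theorem 3

**Switches.** Let $x=kS/T$, $\eta=\eta(x)$ and $K=\lceil\log_2T\rceil+1$. Run $K$ copies of `DF-F2PL`, indexed by $j=0,\dots,K-1$. Copy $j$ restarts whenever $2^j$ divides $t-1$, as in the dyadic scheme of Daniely et al. (2015). Combine the copies by merged weights, with the fixed-share prior on sequences of copies.

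Round the comparator to $\mathcal N$ and split time into pieces. A piece that begins at $t$ follows the copy of largest index that restarts at $t$. It ends when that copy restarts again or the comparator changes. Within a segment the index strictly increases from piece to piece, so there are at most $SK$ pieces.

By (9), the regret to this sequence of copies is at most $SKk/\eta+T\Phi(x)$. The sequence is predictable, so (11) applies to the copy followed in each round. Lemma 2 then charges at most $10k/\eta$ per piece. In total,
$$\mathfrak R_T(u)\le11SKk/\eta+2T\Phi(x)+\xi T+2\le(352K+2)\,T\bar\Phi(x)+\xi T+2.$$

**Lazy rounding.** For $h\ge2r$, follow $u$ by a point of $\mathcal N$, and move it to a nearest point only when its distance to $u_t$ exceeds $h$. Between two moves, $u$ travels more than $h/2$. The rounded sequence is predictable, stays within $h$ of $u$, and has at most $1+2P/h$ segments.

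**Path length.** We use algorithmic chaining (Cesa-Bianchi et al., 2017), with merging at the top level. Let $\eta=\eta(k/T)$ and fix $\epsilon\in[1/T,1]$. Define
$$h_j=2^{-j}h_0,\qquad\psi_j=C_0(5h_j)^\beta,$$
with $h_0$ chosen so that $\psi_0=\epsilon/\eta$. Let $D$ be the first index with $\psi_D\le\epsilon$. Then $1\le D=O(\beta^{-1}\ln T)$ and
$$h_D\ge(\epsilon/C_0)^{1/\beta}/10\ge2r.$$

For each $v\in\mathcal N^T$, define forecasters $A_j(v)$ by backward recursion on $j$.

- $A_D(v)$ plays $w_t^\star(v_t)$.
- For $j<D$, $A_j(v)$ plays the exponentially weighted average of the $A_{j+1}(v')$ with $\max_t\|v'_t-v_t\|_\infty\le2h_j$. It uses rate $\epsilon/\psi_j$ and the fixed-share prior restricted to these $v'$.

The learner applies merged weights to all the $A_0(v)$ and all powers of two $\epsilon\in[1/T,1]$. The prior is fixed-share in $v$ and uniform in $\epsilon$.

Let $v^j$ be the lazy rounding of $u$ at scale $h_j$. Then $A_{j+1}(v^{j+1})$ is among the forecasters averaged by $A_j(v^j)$. All of these play convex combinations of decisions whose parameters lie within $\sum_{i\ge j}2h_i\le4h_j$ of $v^j_t$. Their losses therefore span an interval of length at most $o_t(u_t,5h_j)\le1$.

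By (7) and Assumption 1, the expected regret of $A_j(v^j)$ to $A_{j+1}(v^{j+1})$ is at most
$$k\Big(1+\frac{4P}{h_j}\Big)\frac{\psi_j}\epsilon+\frac{\epsilon T}8\le\frac k\eta+\frac{4kP}{h_D}+\epsilon T.$$
Here we used $\psi_j\le\epsilon/\eta$ and $\psi_j/h_j\le\psi_D/h_D\le\epsilon/h_D$, the latter because $\beta\le1$.

By (9) and the same inequalities, the learner's regret to $A_0(v^0)$ is at most $2k/\eta+2kP/h_D+T\Phi(k/T)$. The expected regret of $A_D(v^D)$ to $u$ is at most $\epsilon T$. Summing the levels gives
$$\mathfrak R_T(u)=O\Big(D\big[T\bar\Phi(k/T)+kP(C_0/\epsilon)^{1/\beta}+\epsilon T\big]\Big).$$
Choose the smallest power of two $\epsilon$ that is at least $\max\{1/T,(C_0^{1/\beta}kP/T)^{\beta/(1+\beta)}\}$. If it exceeds $1$, use $\mathfrak R_T(u)\le T$ instead. This proves the bound in (ii).

Finally, let $\Phi(x)=O(x)$. Apply (i) to the lazy rounding at $h=(\epsilon/C_0)^{1/\beta}$, with the same $\epsilon$. The regret is $\tilde O(m+mP/h)+\epsilon T+\xi T$, as claimed. ∎

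### B.6 Proof of Theorem 4

Call a prediction *accurate* if it satisfies the condition imposed on those of $\theta^\circ$. Run a third perturbed leader, with $\gamma=1/40$, on the losses
$$\ell_t(\theta)=\mathbf 1\{g(\theta,X_t)\text{ is not accurate}\}.$$
Let $z_t$ be its prediction. Since $\mathrm{Var}_p(\ell_t)\le p(\ell_t)$ and $\ell_t(\theta^\circ)=0$, Lemma 2 bounds the expected number of inaccurate rounds by $80k+\xi T$.

Run Algorithm 1 with $M_\eta$ replaced by one of the rules below. On an inaccurate round, any feasible decision satisfies (1) with additive term $2$. By the proof of Theorem 1, the regret is then $O(k/\eta+k+\xi T)$ plus the expected sum of the additive terms on accurate rounds.

(i) Play $\frac{a+b}2-\mu\|a-b\|^2z_t/\|z_t\|$, or the midpoint if $z_t=0$. This point is feasible. On accurate rounds it satisfies (1) with $\eta=\min\{\alpha\mu,1\}$ and no additive term.

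(ii) Let $w^\circ=w^\star(z_t)$. Replace the vertex $a$ by $w^\circ$ if $\langle z_t,a-w^\circ\rangle\ge\delta$. Do the same for $b$, and play the midpoint.

Consider an accurate round and put $y_a=\langle c_t,a-w^\circ\rangle$. If $a$ is replaced, then $y_a\ge0$, and the cost falls by $y_a/2\ge y_a^2/2$. If $a$ is kept, then $|y_a|\le2\delta\,\mathbf 1\{\operatorname{gap}(z_t)<\delta\}$. The same holds for $b$.

Since $(y_a-y_b)^2\le2y_a^2+2y_b^2$, inequality (1) holds for $\eta\le1/4$ with additive term $16\eta\delta^2\mathbf 1\{\operatorname{gap}(z_t)<\delta\}$. The third parameter is chosen before $X_t$ is drawn, so (2) bounds the mean of this term by $16\eta C_1\delta^{2+\beta}$. Optimizing over $\eta\le1/4$ concludes. ∎

### B.7 Proof of Theorem 5

**The environments.** Fix a signal, a probability $\pi\in(0,1]$ and a block length $B$ such that
$$(B-1)\pi I/m\le1/2.\tag{12}$$
Put $\rho=(\pi/C_0)^{1/\beta}$ and $\Theta=\{\pm\rho\}^m$. The covariate is $0$ with probability $1-\pi$, and otherwise uniform on $\{1,\dots,m\}$. Define
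$$g(\theta,0)=\bar c,\qquad g(\theta,i)=\bar c+(\theta_i/\rho)(\bar c_+-\bar c).$$

For each block of $B$ rounds, draw an independent uniform comparator $u\in\Theta$. Given $X_t=i\ge1$, the cost has law $Q_{\operatorname{sign}u_i}$. Given $X_t=0$, it has law $Q$. The comparator predicts the conditional mean, so its decisions are optimal in conditional expectation.

Assumption 1 holds because
$$\mathbb Eo_t(\theta,h)\le\pi\min\{1,h/\rho\}\le C_0h^\beta.$$
If a convex parameter set is preferred to an affine model, take $\Theta=[-\rho,\rho]^m$. Add a uniform $U\in(-1,1)$ to the covariate and replace $\theta_i/\rho$ by $\operatorname{sign}(\theta_i-\rho U)$. The same inequality and the argument below still hold.

**Regret in one round.** Condition on $X_t=i\ge1$ and on all signs except that of $u_i$ in the current block. The Hellinger affinity of $Q_+$ and $Q_-$ is $\mathbb E_Q\sqrt{1-\lambda^2}\ge1-I$.

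Let $p_\pm$ be the two possible laws of the past observations. By (12), their affinity is at least $(1-\pi I/m)^{B-1}\ge1/2$. Cauchy–Schwarz then gives
$$\int\min(p_+,p_-)\ge\frac12\Big(\int\sqrt{p_+p_-}\Big)^2\ge\frac18.$$

For any $w\in\mathcal W$, the two excess costs $\langle\bar c_\pm,w\rangle-V(\bar c_\pm)$ are nonnegative and have average at least $J$. The conditional expected regret is therefore at least $J/8$. Summing over rounds, some fixed choice of the block comparators gives
$$\mathfrak R_T(u)\ge\pi JT/8.\tag{13}$$

**The three cases.** We may assume $\Phi(1)>0$, since otherwise the bounds in (i) and (ii) are zero.

(i) Take $B=\lceil T/S\rceil$, $x=mS/T$ and $\pi=\min\{1,x/(2I)\}$. Then (12) holds, and (13) is at least $TJ\min\{1,x/I\}/16$. Choose a signal that attains at least $16/17$ of $\Phi(x)$.

(ii) Take a signal with $J\ge\Phi(1)/2$, and set
$$\pi=\tfrac12\min\big\{1,(C_0^{1/\beta}mP/T)^{\beta/(1+\beta)}\big\},\qquad B=\lceil m/(2\pi)\rceil.$$
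Condition (12) holds because $I\le1$. The path length is at most
$$2\rho T/B\le4\pi^{1+1/\beta}C_0^{-1/\beta}T/m\le P.$$
Now (13) gives the claim.

(iii) Take a signal with $J>0$, and put $a=w^\star(\bar c_+)$ and $b=w^\star(\bar c_-)$. On the segment $\mathcal W'=[a,b]$, the same signal has value at least $J$. By Proposition 1(i) and part (i) with $S=1$, some model forces regret $\Omega(\sqrt{mT})$ on $\mathcal W'$.

Each decision of that model is $a$ or $b$. Replace its predictions by $\bar c_+$ or $\bar c_-$ accordingly. For each covariate, the new model depends on at most one binary coordinate, so it is still affine. On $\mathcal W$ it produces the same decisions as the old model did on $\mathcal W'$. An algorithm confined to their convex hull plays in $\mathcal W'$, so it suffers the same lower bound. ∎
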